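# Eliciting Recommendations from Many Experts: Optimal Robust Guarantees With and Without Exploration

Claude

*Autonomous unpublished manuscript*

A decision maker consults several experts, takes one action, and observes only that action's outcome. Strictly proper decision markets require it to *explore*, that is, to sometimes take actions it knows to be inferior. We determine what any mechanism can guarantee when exploration is restricted. Our decision maker maximizes expected utility. The experts are risk neutral, care only about payments, and have finitely many types drawn from a common prior that the decision maker does not know. A mechanism is judged by its worst Bayes–Nash equilibrium under vanishingly small perturbations of the probabilities and expected utilities.

Fix a set $K$ of actions, and consider the mechanisms that always have an equilibrium in which the action taken is optimal or belongs to $K$. We show that their best guarantee is the least value of a *$K$-self-confirming disclosure* of the experts' information. One mechanism achieves this on all information structures at once, exactly if $K$ is empty and arbitrarily closely otherwise. It follows that exploration is necessary for aggregation. With at least two experts, $m$ actions, and utilities spanning $[0,1]$, a mechanism that lets even one action go untried when it is commonly known to be the worst has worst-case regret at least $1-1/m$ against the experts' pooled forecasts. Guessing does no worse. This impossibility also holds for the sequential equilibria of finite dynamic mechanisms.

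Additional Key Words and Phrases: Decision markets, information aggregation, recommendations, scoring rules, implementation

## 1. INTRODUCTION

A firm must decide whether to keep its current product or launch a new one. Keeping it succeeds with probability $3/5$. The launch succeeds exactly when the design is sound and the patent is valid. These are independent fair coin flips, the first known to an engineer and the second to a lawyer. The firm would like to launch when both have good news. But neither expert alone would ever recommend launching, and unless the firm launches, nothing they say about the launch can be checked.

Chen, Kash, Ruberry, and Shnayder [2014] study two ways of buying advice. A decision market accommodates many experts, but it is strictly proper only if every action is taken with positive probability. A recommendation rule needs no such randomization, but it consults only one expert. They leave open how to extend recommendations to several experts who must combine what they know.

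Giving each expert a share of the outcome makes pooling information an equilibrium. In our example, however, silence is an equilibrium too. The standard set by prediction markets is aggregation in *every* equilibrium [Ostrovsky 2012]. Is exploration the price of strict properness, which a better design could avoid, or is it the price of aggregation itself?

This article answers the question for arbitrary mechanisms. In our model (Section 2), risk-neutral experts with no stake in the decision share a finite information structure, which is unknown to an expected utility maximizing decision maker. A mechanism *explores only $K$* if it always has some equilibrium in which the action is optimal or lies in $K$. Its *guarantee* is the value of its worst equilibrium, allowing vanishingly small errors in the probabilities and expected utilities.

Section 3 states our characterization. Suppose the experts make public part of what they know. We call this disclosure *$K$-self-confirming* if nothing that an expert withheld changes its prediction of the other reports, of the best attainable expected utility, or of the expected utility of an action in $K$. In every information structure, the best guarantee of a mechanism that explores only $K$ is the least value of such a disclosure.

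Section 4 proves that no mechanism does better, however many rounds it has and however large its payments are. It follows that the full support requirement is not an artifact of scoring rules. With two or more experts, an arbitrarily small probability of exploring all actions secures almost the full value of the experts' forecasts. Exempting a single action reduces the worst-case performance to that of a blind guess. For finite dynamic mechanisms, the same conclusion holds for sequential equilibria.

Section 5 gives the matching mechanism. It has one round and bounded payments, though its messages are infinite sequences. When $K$ is empty it is a recommendation rule for many experts: in every equilibrium the action is optimal given all the messages, and in some equilibrium it is optimal given all the private information.

*Related Work.* Hanson [1999] proposed decision markets, and Othman and Sandholm [2010] identified their incentive problem. Oesterheld and Conitzer [2020] characterize truthful payments for recommendations as shares in the decision maker's utility, and also consider several experts. Their results concern when honesty is optimal, whereas ours concern which other equilibria can be removed. Hudson [2024] selects the best action deterministically in every equilibrium when competing experts all know the true outcome distributions. Wang and Pfeiffer [2023] avoid randomization by scoring forecasts against a proxy signal, assuming identically distributed signals. York et al. [2021] obtain strict incentives from each expert's uncertainty about the other reports. We place no restriction on the finite information structure and give matching upper and lower bounds.

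Several of our tools come from implementation theory. Turning one equilibrium into another by having types imitate each other underlies Bayesian monotonicity [Jackson 1991]. Abreu and Matsushima [1992] and Bergemann et al. [2017] show that belief hierarchies determine which types a mechanism can distinguish. Our case in which all actions may be explored is close to their results, and our main contribution is the case in which some may not. Scoring predictions of other reports follows Miller et al. [2005]. Evaluating a mechanism on nearby information structures is in the spirit of Oury and Tercieux [2012]. Using rare types to support beliefs off the equilibrium path is an idea of Fudenberg et al. [1988], applied to implementation by Aghion et al. [2012]. We borrow the term *self-confirming* from Fudenberg and Levine [1993], although our experts all hold correct beliefs.

## 2. CONSULTING MANY EXPERTS

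In this section we describe the experts' information, the available mechanisms, and how a mechanism is evaluated.

### 2.1. Information

There are $n$ experts, a set of actions $\mathcal A=\{1,\dots,m\}$ with $m\ge2$, and a finite set of outcomes $\Omega$. The decision maker's utility $u:\Omega\to[0,1]$ has minimum 0 and maximum 1.

An *information structure* $I=(T,\pi,Q)$ consists of finite type sets $T_i$, a prior $\pi$ on $T=\prod_iT_i$ under which every type has positive probability, and an action-outcome matrix $Q_t$ for each $t\in T$. If the types are $t$ and action $a$ is taken, outcome $\omega$ has probability $Q_t(a,\omega)$. The *value* of that action is
$$v_a(t)=\sum_\omega Q_t(a,\omega)u(\omega).$$
Expert $i$ observes $t_i$. The structure is common knowledge among the experts. The decision maker does not know it and has no signal of its own.

Expert $i$'s *forecast* is the vector $\varphi_i=(\mathbb E[v_a\mid t_i])_{a\in\mathcal A}$. We use two benchmarks, the value of all the information and the value of the pooled forecasts:
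$$V^*(I)=\mathbb E\max_a v_a(t),\qquad F(I)=\mathbb E\max_a\mathbb E[v_a\mid\varphi_1,\dots,\varphi_n].$$

### 2.2. Mechanisms and Exploration

A *mechanism* $\Gamma$ gives each expert a measurable message space $X_i$. It maps each message profile, measurably and possibly at random, to an action and a table of payments, one for each expert and outcome. Payments need not be bounded. Markets and other dynamic procedures are included by treating a complete strategy as a message.

A strategy assigns to each type $t_i$ a distribution $\sigma_i(t_i)$ on $X_i$. A profile $\sigma$ is a (Bayes–Nash) *equilibrium* if every type has a finite expected payment and no other distribution gives it a larger one. The *value* of an equilibrium is $\mathbb E\,u(\omega)$. We do not subtract payments, which in our own mechanism can be scaled down at will.

*Definition 2.1 (Exploration).* Let $K\subseteq\mathcal A$. An equilibrium is *$K$-efficient* if, with probability one, the action taken lies in $K\cup\arg\max_av_a(t)$. A mechanism *explores only $K$* if it has a $K$-efficient equilibrium in every information structure.

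For $K=\emptyset$, this asks only that the best decision be reached in *some* equilibrium. For $K=\mathcal A$, it asks only that equilibria exist. We restrict the actions taken, rather than the use of coins, because a deterministic rule can leave the randomizing to the experts.

### 2.3. Guarantees

A *splitting* $\hat I$ of $I$ gives each expert an additional signal $e_i$ from a finite set, drawn independently according to some $\gamma_i(\cdot\mid t_i)$. Its types are the pairs $(t_i,e_i)$ of positive probability, its prior is $\hat\pi(t,e)=\pi(t)\prod_i\gamma_i(e_i\mid t_i)$, and its values are still $v_a(t)$. The new signals are just private coins.

*Definition 2.2 (Closeness).* A structure $I'$ is *$\varepsilon$-close* to $I$ if there is a splitting $\hat I$ of $I$, all of whose types are types of $I'$, such that

1. $\|\pi'-\hat\pi\|_1\le\varepsilon$;
2. $\|\pi'(\cdot\mid\hat t_i)-\hat\pi(\cdot\mid\hat t_i)\|_1\le\varepsilon$ for every type $\hat t_i$ of $\hat I$;
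3. $|v'_a(t,e)-v_a(t)|\le\varepsilon$ for all $a$ whenever $\hat\pi(t,e)>0$.

Thus $I'$ may add rare types and slightly change the numbers. With two outcomes, condition 3 says that the action-outcome matrices are close. With more outcomes it constrains only their expected utilities.

*Definition 2.3 (Guarantee).* Let $\operatorname{worst}(\Gamma,I)$ be the infimum of the values of the equilibria of $\Gamma$ in $I$. The *guarantee* of $\Gamma$ at $I$ is
$$G(\Gamma,I)=\lim_{\varepsilon\downarrow0}\ \inf\{\operatorname{worst}(\Gamma,I'): I'\text{ is }\varepsilon\text{-close to }I\}.$$

The trivial splitting shows that $G(\Gamma,I)\le\operatorname{worst}(\Gamma,I)$.

## 3. SELF-CONFIRMING DISCLOSURES

In this section we define the quantity that turns out to be the best possible guarantee. The definition makes no reference to mechanisms.

A *disclosure* $\alpha$ has each expert independently draw a public report $r_i$ from a distribution $\alpha_i(\cdot\mid t_i)$. It is *finite* if there are finitely many reports. Writing $r=(r_1,\dots,r_n)$, we set
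$$w_a(r)=\mathbb E[v_a\mid r],\qquad \operatorname{val}(\alpha)=\mathbb E\max_aw_a(r).$$

*Definition 3.1 (Self-Confirming Disclosure).* A finite disclosure is *$K$-self-confirming* if, for every expert $i$ and every pair $(t_i,r)$ of positive probability,

- (S1) $\Pr[r_{-i}\mid t_i]=\Pr[r_{-i}\mid r_i]$;
- (S2) $\max_a\mathbb E[v_a\mid t_i,r]=\max_aw_a(r)$;
- (S3) $\mathbb E[v_a\mid t_i,r]=w_a(r)$ for all $a\in K$.

We let $V_K(I)$ be the infimum of $\operatorname{val}(\alpha)$ over such disclosures.

Two consequences will be used repeatedly. First, if $t_i$ can send $r_i$, then (S1) holds for *all* $r_{-i}$, since both sides sum to one. Second, fix an action $f(r)\in\arg\max_aw_a(r)$. By (S2), $\mathbb E[v_{f(r)}\mid t_i,r]$ never exceeds $w_{f(r)}(r)$, which is its average over $t_i$ given $r$. So the two are equal, and with (S3),
$$\mathbb E[v_a\mid t_i,r]=w_a(r)\quad\text{for all }a\in K\cup\{f(r)\}.\tag{1}$$

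PROPOSITION 3.2. *For every $I$, $K$, and expert $i$,*
$$\mathbb E\max_a\mathbb E[v_a\mid t_i]\le V_\emptyset(I)\le V_K(I)\le V_{\mathcal A}(I)\le V^*(I),\qquad F(I)\le V_{\mathcal A}(I).$$

PROOF. By (S2), $\operatorname{val}(\alpha)=\mathbb E\max_a\mathbb E[v_a\mid t_i,r]$, so Jensen's inequality gives the first bound. Enlarging $K$ adds constraints, and full disclosure satisfies them all. When $K=\mathcal A$, (S1) and (S3) give $\mathbb E[v_a\mid t_i]=\mathbb E[v_a\mid r_i]$, so the reports determine the forecasts. □

Return to the firm, and let its current product succeed with probability $c\in(0,1)$. The forecasts reveal both signals, so $V_{\mathcal A}=V^*=(1+3c)/4$. If $c\ge1/2$, silence is $\emptyset$-self-confirming and $V_\emptyset=c$. Now let $c<1/2$. Some report of the lawyer makes a valid patent at least as likely as not. Given that report, the engineer's two types assign different values to the best action, so by (S2) they cannot share a report. The same holds for the lawyer. Hence $V_\emptyset=V^*$, which is more than either expert could deliver alone.

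We can now state our main result.

THEOREM 3.3 (GUARANTEE CHARACTERIZATION). *Fix $K\subseteq\mathcal A$.*

*(a) If $\Gamma$ explores only $K$, then $G(\Gamma,I)\le V_K(I)$ for every $I$.*

*(b) Let $\eta=0$ if $K$ is empty, and let $\eta\in(0,1)$ be arbitrary otherwise. There is a mechanism $\Gamma_{K,\eta}$ with payments in $[0,1]$ that explores only $K$ and satisfies $G(\Gamma_{K,\eta},I)\ge(1-\eta)V_K(I)$ for every $I$.*

In particular, the best decision can be guaranteed at $I$ without exploration if and only if $V_\emptyset(I)=V^*(I)$. We prove part (a) in Section 4 and part (b) in Section 5.

## 4. THE NECESSITY OF EXPLORATION

A mechanism has many ways to attack a bad equilibrium. It can ask the experts to describe their information structure, reward whoever contradicts the others, or run experiments off the equilibrium path. In this section we show that none of these can robustly remove a self-confirming disclosure.

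### 4.1. Transferring an Equilibrium

We build two structures. In the first, $M$, an expert occasionally knows what it would have withheld in $I$, but this knowledge never changes the best action. Efficiency leaves the knowledge untested, so informed and uninformed types are willing to imitate each other. The second structure, $J$, is close to $I$. In it the experts almost always have that knowledge but behave as if they did not. Rare types of $J$ supply the behavior of the informed types of $M$, so that every expert faces a situation that also arises in $M$.

THEOREM 4.1 (SELF-CONFIRMING DISCLOSURES CANNOT BE REMOVED). *Let $\alpha$ be a $K$-self-confirming disclosure of $I$, and let $\beta\in(0,1)$. There are structures $M$ and $J$, with $J$ $2n\beta$-close to $I$, such that every mechanism with a $K$-efficient equilibrium in $M$ has an equilibrium in $J$ of value at most $\operatorname{val}(\alpha)+\beta$.*

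PROOF. Call an action *tested at $r$* if it lies in $K\cup\{f(r)\}$.

*The two structures.* Draw $(t,r)$ according to $\pi$ and $\alpha$. Independently for each expert, set $z_i=\circ$ with probability $1-\beta$. Otherwise call the expert *marked* and draw $z_i$ uniformly from
$$\{t_i'\in T_i:\alpha_i(r_i\mid t_i')>0\}\cup\{\bot\}.$$
Here $\circ$ and $\bot$ are new symbols. Given $r_i$, the variable $z_i$ is independent of everything else.

In $M$, expert $i$'s type is $s_i=(r_i,z_i)$. The *base value* of action $a$ is
$$\begin{cases}
w_a(r)&\text{if $a$ is tested at $r$},\\
\mathbb E[v_a\mid t_j=z_j,\ r]&\text{if $a$ is untested, $j$ is the only marked expert, and $z_j\ne\bot$},\\
0&\text{otherwise.}
\end{cases}$$
The expectation is computed in $I$ under $\alpha$, with $z_j$ treated as a fixed element of $T_j$. Its conditioning event has positive probability by (S1).

In $J$, each expert knows whether it is marked. An unmarked expert has type $(t_i,r_i)$ and a marked expert has type $(r_i,z_i)$. Either way, its type determines $s_i$. The base value of $a$ is
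$$\begin{cases}
v_a(t)&\text{if no expert is marked},\\
w_a(r)&\text{if some expert is marked and $a$ is tested at $r$},\\
0&\text{otherwise.}
\end{cases}$$

In both structures, the value of $a$ is $1-\beta$ times its base value, plus $\beta$ if $a=f(r)$. Each value is realized by a lottery over two fixed outcomes, of utilities 0 and 1.

Consider the splitting of $I$ with $e_i=r_i$. Some expert is marked with probability at most $n\beta$, both ex ante and given any unmarked type. When nobody is marked, the types are distributed as in the splitting and the values differ by at most $\beta$. So $J$ is $2n\beta$-close to $I$.

*Views.* The *view* of a type of expert $i$, in either structure, consists of its distribution over $s_{-i}$ and its expected value for each action given $s_{-i}$. Suppose every other expert $j$ uses a strategy that depends only on $s_j$. Since there are only two possible outcomes, a type's view then determines the distribution of its payment under any strategy it might use. We need three facts.

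(i) All types with the same $r_i$, in either structure, have the same distribution over $s_{-i}$. Indeed, $r_{-i}$ has distribution $\Pr[\cdot\mid r_i]$, by (S1) for the unmarked types of $J$ and by construction for the rest. Each $z_j$ is then drawn given $r_j$.

(ii) All types of $M$ with the same $r_i$ agree, given $s_{-i}$, on the value of each action tested at $r$. This holds by definition.

(iii) Each type of $J$ has the same view as some type of $M$ with the same $r_i$. The unmarked type $(t_i,r_i)$ matches the type of $M$ with $z_i=t_i$. If no other expert is marked, both expect base value $\mathbb E[v_a\mid t_i,r]$ for every $a$, using Equation (1) for tested actions. If another expert is marked, both assign $w_a(r)$ to tested actions and 0 to the rest. A marked type of $J$ matches $(r_i,\bot)$, since both always assign $w_a(r)$ to tested actions and 0 to the rest.

*Indifference in $M$.* Let $\sigma$ be a $K$-efficient equilibrium in $M$. By (S2), no base value in $M$ exceeds $w_{f(r)}(r)$, so $f(r)$ is the unique best action. Hence $\sigma$ takes a tested action with probability one.

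Let $U(s_i)$ be the equilibrium payment expected by $s_i$, and let $s_i'$ have the same $r_i$. Suppose $s_i$ plays $\sigma_i(s_i')$. By (i), the joint distribution of $s_{-i}$, the action, and the payment table is the one that $s_i'$ faces in equilibrium. In particular, the action is almost surely tested. By (ii), $s_i$ therefore expects exactly $U(s_i')$. So $U(s_i)\ge U(s_i')$, and by symmetry they are equal. It follows that
$$\sigma_i(s_i')\text{ is a best reply for }s_i\text{ whenever $s_i$ and $s_i'$ have the same }r_i.\tag{2}$$

*The equilibrium in $J$.* Let each type of $J$ play $\sigma_i(s_i)$, for the $s_i$ that it determines. By (iii), it has the same best replies as some type of $M$ with the same $r_i$. By (2), these include $\sigma_i(s_i)$. So the profile is an equilibrium.

In this equilibrium the action depends on the types only through $s$. Given $s$, each action has expected base value $w_a(r)$ or 0. The value of the equilibrium is thus at most $(1-\beta)\operatorname{val}(\alpha)+\beta$. □

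Letting $\beta\to0$ and taking the infimum over $\alpha$ proves Theorem 3.3(a). Neither structure depends on the mechanism, so the obstacle remains even if the decision maker knows that the structure is $M$ or $J$.

One might hope that the bad equilibrium rests on noncredible behavior, which a dynamic mechanism could expose. It does not.

THEOREM 4.2 (SEQUENTIAL EQUILIBRIA). *With $\alpha$, $\beta$, and $M$ as in Theorem 4.1, there is a structure $J'$ that is $3n\beta$-close to $I$ and has the following property. Every finite extensive-form mechanism with perfect recall that has a $K$-efficient sequential equilibrium in $M$ has a sequential equilibrium in $J'$ of value at most $\operatorname{val}(\alpha)+\beta$.*

The proof is in Appendix A.1.

### 4.2. Every Action Must Be Explored

The *worst-case regret* of a mechanism is the supremum of $F(I)$ minus the equilibrium value, over all structures and equilibria. Ignoring the experts and choosing uniformly at random earns at least $V^*(I)/m$, so its regret is at most $1-1/m$. By Theorem 3.3(b) and Proposition 3.2, the regret of $\Gamma_{\mathcal A,\eta}$ is at most $\eta$. We now show that any improvement on guessing requires exploring every action.

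COROLLARY 4.3 (FULL SUPPORT IS NECESSARY FOR AGGREGATION). *Let $n\ge2$, $b\in\mathcal A$, and $d<1-1/m$. There is a structure $M$ in which $b$ is always the unique worst action, such that every mechanism with an equilibrium in $M$ that almost surely avoids $b$ has worst-case regret greater than $d$. For finite extensive-form mechanisms with perfect recall, the same holds with sequential equilibria throughout.*

PROOF. Let $t_1,t_2$ be independent and uniform on $\{1,\dots,m\}$, and give every other expert a single type. For $\delta\in(0,1/m)$, define $I$ by
$$v_a(t)=\mathbf 1[t_1+t_2\equiv a]\quad(a\ne b),\qquad v_b(t)=(1-\delta t_1)\,\mathbf 1[t_1+t_2\equiv b],$$
with congruence modulo $m$. Every type forecasts $1/m$ for each $a\neq b$ and strictly less for $b$. So silence is $K$-self-confirming for $K=\mathcal A\setminus\{b\}$, and its value is $1/m$.

Apply Theorem 4.1. In $M$, the base value of $b$ is below $1/m$ and every other base value is $1/m$, so $b$ is always the unique worst action. An equilibrium that avoids $b$ is $K$-efficient. It therefore yields an equilibrium in $J$ of value at most $1/m+\beta$.

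In $I$, distinct types of expert 1 have distinct forecasts for $b$, and the same is true of expert 2. In an $\varepsilon$-close structure, the forecasts of the inherited types move by at most $2\varepsilon$. For small $\varepsilon$, the forecasts therefore still identify $t_1$ and $t_2$ whenever all types are inherited. Choosing the action congruent to $t_1+t_2$ gives $F(J)\ge1-\delta m-2\varepsilon$, with $\varepsilon=2n\beta$. Taking $\delta$ and then $\beta$ small proves the claim. The sequential version uses $J'$ in place of $J$. □

Bounded payments also put a floor under the *amount* of exploration. Suppose payments lie in $[0,B]$ and every type of $M$ has probability at least $\mu$. If an equilibrium in $M$ takes an untested action with probability $p$, then $s_i$ expects within $Bp/\mu$ of $U(s_i')$ from imitating $s_i'$. Statement (2) then holds up to $2Bp/\mu$. So no type can gain more than $2Bp/\mu$ by leaving the bad profile in $J$.

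## 5. RECOMMENDATIONS FROM MANY EXPERTS

In this section we construct $\Gamma_{K,\eta}$. Each expert submits a recommendation that is contingent on the other messages, along with predictions about those messages and the outcome. One expert is selected at random, and only that expert is scored.

Two features drive the analysis. An expert's payment never depends on how the others' recommendations respond to its message, so it cannot be punished for revealing information. And when its recommendation is followed, its payment is increasing and affine in $u(\omega)$ whatever it predicted, so it gains nothing by steering toward predictable actions.

### 5.1. The Mechanism

A message $x_i$ consists of a *label* $\ell_i\in\mathbb N$, a *code* $c_i\in\mathbb N^{\mathbb N}$, and, for each $k\ge1$, *predictions of index $k$*
$$p_{ik},\quad q_{ik},\quad (q^a_{ik})_{a\in K}$$
in $[0,1]$. The space $X_i$ carries its product Borel structure.

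A *test* for expert $i$ is a subset of $X_{-i}$ defined by a finite Boolean combination of elementary conditions. An elementary condition says that a given label or code entry equals a given integer, or that a given prediction is at most a given rational. The tests form a countable algebra that generates the Borel sets. List them all as $B_{i1},B_{i2},\dots$, so that $B_{ik}$ involves only predictions of index less than $k$. This can be arranged by padding any enumeration with copies of $X_{-i}$.

A *simple plan* is a map $X_{-i}\to\mathcal A$ whose level sets are tests. List the simple plans as $g_{i1},g_{i2},\dots$. The code $c_i$ denotes the *plan*
$$x_{-i}\mapsto\limsup_{k\to\infty}g_{i,c_{ik}}(x_{-i}).$$
A plan can read the other experts' codes but does not execute them, so there is no circularity.

Under any distribution on $X_{-i}$, every Borel map to $\mathcal A$ agrees almost surely with some plan. To see this, choose the $k$th simple plan to differ from the map with probability at most $2^{-k}$, and apply the Borel–Cantelli lemma.

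Let $S(p,y)=2py-p^2$ be the quadratic score [Brier 1950], and write $\chi_{ik}=\mathbf 1[x_{-i}\in B_{ik}]$.

*Definition 5.1 (The Mechanism $\Gamma_{K,\eta}$).* The experts send their messages simultaneously. An expert $i$ is selected uniformly at random, and the others receive 0.

- With probability $1-\eta$, the decision maker takes the action that $i$'s plan assigns to $x_{-i}$ and pays $i$
$$u(\omega)+\sum_{k\ge1}2^{-k}\Big(S(p_{ik},\chi_{ik})+S\big(q_{ik},\chi_{ik}u(\omega)\big)\Big).\tag{3}$$
- With probability $\eta$, it takes a uniformly random $a\in K$ and pays $i$
$$\sum_{k\ge1}2^{-k}S\big(q^a_{ik},\chi_{ik}u(\omega)\big).\tag{4}$$

All payments lie in $[-2,3]$. An increasing affine transformation puts them in $[0,1]$ without changing the equilibria.

### 5.2. Best Replies and an Efficient Equilibrium

LEMMA 5.2 (BEST REPLIES). *Fix the other experts' strategies and a type $t_i$. Let $\xi_a=\mathbb E[v_a\mid t_i,x_{-i}]$ and $\xi=\max_a\xi_a$. Best replies exist. A message is a best reply if and only if its plan almost surely selects an action with $\xi_a=\xi$ and, for all $k$ and all $a\in K$,*
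$$p_{ik}=\mathbb E[\chi_{ik}\mid t_i],\qquad q_{ik}=\mathbb E[\chi_{ik}\xi\mid t_i],\qquad q^a_{ik}=\mathbb E[\chi_{ik}\xi_a\mid t_i].\tag{5}$$

PROOF. The plan matters only in (3). Given $x_{-i}$, that payment is affine in $u(\omega)$ with slope $1+\sum_k2^{1-k}q_{ik}\chi_{ik}\ge1$. So for any predictions, a plan is optimal exactly when it attains $\xi$ almost surely, and such a plan exists. With such a plan, each prediction enters the expected payment through a single quadratic term of positive weight. That term is uniquely maximized at the value in (5). □

PROPOSITION 5.3. *The mechanism $\Gamma_{K,\eta}$ explores only $K$.*

PROOF. Fix $I$, and give distinct types of each expert distinct labels. Type $t_i$ uses a constant code for the simple plan that reads $t_{-i}$ from the labels and selects a maximizer of $v_a(t)$. On unused labels the plan is arbitrary. Since the labels reveal the types, $\xi_a=v_a(t)$.

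Define the predictions of all types by (5), recursively in $k$. This is possible because $\chi_{ik}$ depends only on labels, codes, and predictions of smaller index. By Lemma 5.2 the resulting profile is an equilibrium. Its action is either optimal or drawn from $K$. □

### 5.3. Every Equilibrium Is Self-Confirming

The messages of an equilibrium form a disclosure, but it need not be finite. We therefore restate Definition 3.1 in terms of likelihoods.

Given any disclosure $\alpha$, let $\nu_i=\sum_{t_i}\alpha_i(\cdot\mid t_i)$ and $\nu=\prod_i\nu_i$. The *likelihood vector* $\lambda_i\in\Delta(T_i)$ of a report lists the densities $d\alpha_i(\cdot\mid t_i)/d\nu_i$ at that report. For $\lambda\in\prod_i\Delta(T_i)$, define
$$y(t_i,\lambda_{-i})=\sum_{t_{-i}}\pi(t_{-i}\mid t_i)\prod_{j\ne i}\lambda_j(t_j)\cdot\big(1,v_1(t),\dots,v_m(t)\big),$$
with coordinates numbered $0,\dots,m$. Let $\bar y_i(\lambda)$ be the average of these vectors over $t_i$, with weights proportional to $\pi(t_i)\lambda_i(t_i)$. The quantities that appear in (S1)–(S3) are collected by
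$$H(y)=\Big(y_0,\ \max_{a\in\mathcal A}y_a,\ (y_a)_{a\in K}\Big).$$
This map is 1-Lipschitz in the maximum norm. It is also linear on the set of vectors for which a given action attains the maximum, so it has the following property.

$(\ast)$ *If several vectors have the same image under $H$ and share a maximizing action, then $H$ is constant on their convex hull.*

Now define two continuous functions on $\prod_i\Delta(T_i)$:
$$W(\lambda)=\max_a\sum_t\pi(t)\prod_j\lambda_j(t_j)\,v_a(t),$$
$$D(\lambda)=\sum_i\sum_{t_i}\pi(t_i)\lambda_i(t_i)\,\big\|H(y(t_i,\lambda_{-i}))-H(\bar y_i(\lambda))\big\|_\infty.$$
Then $\operatorname{val}(\alpha)=\int W\,d\nu$. We call $\operatorname{def}(\alpha)=\int D\,d\nu$ the *defect* of $\alpha$.

For a finite disclosure, let $Y(t_i,r_{-i})=\mathbb E[\mathbf 1_{r_{-i}}\cdot(1,v_1,\dots,v_m)\mid t_i]$, where $\mathbf 1_{r_{-i}}$ indicates that the others report $r_{-i}$. Define $Y(r_i,r_{-i})$ by conditioning on $r_i$ instead. Then
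$$\operatorname{def}(\alpha)=\sum_i\sum_{t_i,r_i}\Pr[t_i,r_i]\sum_{r_{-i}}\big\|H(Y(t_i,r_{-i}))-H(Y(r_i,r_{-i}))\big\|_\infty.\tag{6}$$
So a finite disclosure is $K$-self-confirming exactly when its defect is zero. The next two lemmas, proved in Appendices A.2 and A.3, handle infinite disclosures and perturbations.

LEMMA 5.4. *If $\alpha^k$ are disclosures of $I$, finite or not, and $\operatorname{def}(\alpha^k)\to0$, then $\liminf_k\operatorname{val}(\alpha^k)\ge V_K(I)$.*

LEMMA 5.5. *If $I^k$ is $\varepsilon_k$-close to $I$ and $\varepsilon_k\to0$, then $\liminf_kV_K(I^k)\ge V_K(I)$.*

THEOREM 5.6 (ALL EQUILIBRIA). *In every equilibrium of $\Gamma_{K,\eta}$ in any structure $I$, the messages form a disclosure of defect zero. Each expert's plan almost surely selects an action that is optimal given all the messages. The value of the equilibrium is at least $(1-\eta)V_K(I)$.*

PROOF. Regard the equilibrium $\sigma$ as a disclosure. For $\nu_i$-almost every $x_i$, the message $x_i$ is a best reply for every type with $\lambda_i(t_i)>0$. Fix such a message, and call these types its *senders*.

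For a sender $t_i$, the coordinate $y_0(t_i,\lambda_{-i})$ is the density, with respect to $\nu_{-i}$, of the distribution of $x_{-i}$ given $t_i$. Also $y_a=y_0\xi_a$. By (5), the predictions of index $k$ in $x_i$ are therefore the coordinates of
$$\int_{B_{ik}}H(y(t_i,\lambda_{-i}))\,d\nu_{-i}.$$
So these integrals agree across senders, for every test. The tests form a generating algebra, and hence the functions $H(y(t_i,\lambda_{-i}))$ agree across senders $\nu_{-i}$-almost everywhere.

By Lemma 5.2, the plan in $x_i$ selects a maximizing action of $y(t_i,\lambda_{-i})$ for every sender, almost everywhere. (Where $y_0=0$, every action is maximizing.) This action also maximizes the average $\bar y_i(\lambda)$, so it is optimal given all the messages. By $(\ast)$, $H(\bar y_i(\lambda))=H(y(t_i,\lambda_{-i}))$ for every sender. Fubini's theorem now gives $\operatorname{def}(\sigma)=0$.

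A plan is followed with probability $1-\eta$, so the value of the equilibrium is at least $(1-\eta)\operatorname{val}(\sigma)$. Lemma 5.4, applied to a constant sequence, gives $\operatorname{val}(\sigma)\ge V_K(I)$. □

Theorem 5.6 applies to every structure close to $I$, so Lemma 5.5 gives $G(\Gamma_{K,\eta},I)\ge(1-\eta)V_K(I)$. Together with Proposition 5.3, this proves Theorem 3.3(b).

## 6. CONCLUSION

We have determined the best guarantee available to a decision maker that consults many experts and limits its exploration. Experts can be made to reveal whatever changes their predictions of one another's reports, of the best attainable utility, or of the utility of an action that may be explored. No mechanism robustly guarantees more value than such disclosures provide. With one expert they suffice for the best decision, which is why a recommendation works. With two, they can miss an action whose merit appears only when the experts' information is combined. Several questions remain.

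*Credit and Simplicity.* Our mechanism does not pay each expert according to its contribution, as a market does, and labels are only weakly incentivized. Its messages are also infinite. It would be useful to know how much of the guarantee survives with short messages or ordinary securities.

*Other Sources of Leverage.* Our impossibility results cover Bayes–Nash equilibria, and sequential equilibria of finite mechanisms. They allow any participant to have private information, and they measure perturbations by expected utility. We have not settled what changes under stronger equilibrium refinements, or when there are more than two outcomes and perturbations must nearly preserve the whole outcome distribution.

## APPENDIXES

### A.1. Proof of Theorem 4.2

We use three standard facts about finite games with perfect recall.

- A sequential equilibrium consists of strategies and beliefs that are sequentially rational and *consistent*, meaning that they are limits of completely mixed strategies and the associated Bayesian beliefs [Kreps and Wilson 1982].
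- Given consistency, sequential rationality holds if no player gains by changing its move at a single information set [Hendon et al. 1996].
- The *realization plan* of a behavior strategy assigns to each sequence of a player's own moves the product of their probabilities. Realization plans are exactly the nonnegative vectors that give the empty sequence weight 1 and, at each information set, divide the incoming weight among the moves [von Stengel 1996].

*The structure.* Toss a hidden coin. With probability $1-\zeta$, draw types and values from $J$. With probability $\zeta$, draw $s$ and the values from $M$. In this second branch each expert independently receives, with probability $1/2$, a new *overt* type $[s_i]$. Otherwise it receives a uniformly random type of $J$ among those that determine $s_i$. Every type of $J$ occurs in both branches.

Let $J'$ be the resulting structure, with values averaged over the coin given the types. Expected payments are affine in the values, so we may keep the coin as an unobserved move of nature. We fix $\zeta>0$ small enough that $J'$ is $3n\beta$-close to $I$. This choice does not depend on the mechanism.

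*Strategies.* Let $\sigma$ be a $K$-efficient sequential equilibrium in $M$, supported by completely mixed profiles $\sigma^k\to\sigma$. For a given type $s_i$, write $\rho$ and $\rho^k$ for the corresponding realization plans.

The overt type $[s_i]$ plays $\sigma_i(s_i)$. For a type of $J$ that determines $s_i$, call an information set *live* if the expert's own moves leading to it have positive weight under $\rho$, and *dead* otherwise. This type plays $\sigma_i(s_i)$ at live sets. Its moves at dead sets are chosen below. Whatever they are, its realization plan is $\rho$.

*Beliefs.* Let overt types tremble according to $2\rho^k-\rho$. For large $k$ this is a strictly positive realization plan. Its behavior strategy converges to $\sigma_i(s_i)$, because the plan converges to $\rho$ and, where the incoming weight under $\rho$ is zero, its move probabilities equal those of $\sigma_i^k(s_i)$.

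Let $\tau_k>0$ be the smallest entry of any $\rho^k$, over all experts and types. Let each type of $J$ move uniformly at random with probability $\delta_k=\tau_k^n/k$ at each information set. Its realization plan is then $\rho+O(\delta_k)$.

At an information set of expert $i$, a node has weight equal to the probability of nature's moves times the other experts' realization weights. Replace the trembling plans of the types of $J$ by $\rho$. This changes each weight by $O(\delta_k)$. After the replacement, an expert in the $M$ branch has average realization plan
$$\tfrac12(2\rho^k-\rho)+\tfrac12\rho=\rho^k.$$
The weights in that branch, as a function of $s_{-i}$ and the history, are thus a fixed positive multiple of those that type $s_i$ computes under $\sigma^k$ in $M$. Their total is at least a constant times $\tau_k^{n-1}$, so the replacement does not affect limiting beliefs.

Pass to a subsequence along which the beliefs computed after the replacement converge. The limits are consistent however the moves at dead sets are chosen. They have two properties.

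First, they give no weight to nodes at which another expert with a type of $J$ has made a move of probability zero under $\sigma$. So from every node of positive belief, each other expert $j$ continues according to $\sigma_j(s_j)$.

Second, each belief is a mixture of at most two parts. One lies in the $M$ branch and induces the equilibrium belief of $s_i$ in $M$. The other is the Bayesian belief in the equilibrium of $J$ from Theorem 4.1. This second part is present only for types of $J$, and only if the others' strategies reach the information set with positive probability in $J$.

*Sequential rationality.* Overt types face the same problem as in $M$, so their strategies are optimal everywhere.

Consider a type of $J$ at a live set. Its continuation produces the same play as $\sigma_i(s_i)$. This is optimal under the first part of its belief, by sequential rationality in $M$. If the second part is present, then the set is reached with positive probability in the equilibrium of $J$, so the continuation is optimal under that part too. It is therefore optimal under the mixture.

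Every set that follows a dead set is dead. Choose the moves at dead sets by backward induction, each optimal given the belief and the expert's later moves. By the first property, these choices do not depend on the other experts' choices at dead sets. No change at a single information set is now profitable, so we have a sequential equilibrium.

Its value in the $J$ branch is at most $\operatorname{val}(\alpha)+\beta$ by Theorem 4.1. In the $M$ branch even the best action has expected value $(1-\beta)\operatorname{val}(\alpha)+\beta$. □

### A.2. Proof of Lemma 5.4

Let $\mu_i^k$ be the image of $\nu_i^k$ under the map from reports to likelihood vectors. It is a measure of total mass $|T_i|$ on the compact set $\Delta(T_i)$, and
$$\int\lambda_i(t_i)\,d\mu_i^k=1\quad\text{for every }t_i.\tag{7}$$
Pass to a subsequence along which $\operatorname{val}(\alpha^k)$ tends to its lower limit $L$ and each $\mu_i^k$ converges weakly to some $\mu_i$. The products converge weakly to $\mu=\prod_i\mu_i$. By continuity, each $\mu_i$ satisfies (7), $\int W\,d\mu=L$, and $\int D\,d\mu=0$. Since $D$ is continuous and nonnegative, it vanishes on the product of the supports of the $\mu_i$.

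We now make the measures finitely supported, one expert at a time. The map
$$\lambda_i\mapsto\Big(\lambda_i,\ \int W(\lambda_i,\lambda_{-i})\,d\mu_{-i}\Big)$$
is continuous, so its mean under $\mu_i$ lies in the convex hull of the image of the support of $\mu_i$. By Carathéodory's theorem, we can replace $\mu_i$ by a measure on finitely many points of its support without changing the integral of this map. The replacement preserves (7), the integral of $W$, and the vanishing of $D$.

After all $n$ replacements, let type $t_i$ report $\lambda_i$ with probability $\mu_i(\{\lambda_i\})\lambda_i(t_i)$. By (7) this is a finite disclosure. Its measure $\nu_i$ is $\mu_i$, and each report is its own likelihood vector. So it has defect zero and value $L$, and therefore $L\ge V_K(I)$. □

### A.3. Proof of Lemma 5.5

Let $I'$ be $\varepsilon$-close to $I$ through a splitting with kernels $\gamma_i$, and let $\alpha'$ be a $K$-self-confirming disclosure of $I'$. Define a finite disclosure of $I$ by
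$$\alpha_i(r_i\mid t_i)=\sum_{e_i}\gamma_i(e_i\mid t_i)\,\alpha_i'(r_i\mid t_i,e_i).$$
Write $Y$ and $Y'$ for the vectors in Equation (6) under $(I,\alpha)$ and $(I',\alpha')$. Conditions 1 and 3 of Definition 2.2 give $|\operatorname{val}(\alpha)-\operatorname{val}(\alpha')|\le2\varepsilon$. Conditions 2 and 3 give, for every type $(t_i,e_i)$ of the splitting,
$$\sum_{r_{-i}}\big\|Y'((t_i,e_i),r_{-i})-Y(t_i,r_{-i})\big\|_\infty\le2\varepsilon.\tag{8}$$

Fix a report $r_i$ of positive probability under $\alpha$, and consider the types $(t_i,e_i)$ that can send it. For each $r_{-i}$, their vectors $Y'((t_i,e_i),r_{-i})$ have the same image under $H$, because $\alpha'$ is self-confirming. They also share a maximizing action, either by Equation (1) or because they are all zero. By $(\ast)$, $H$ is constant on their convex hull.

The array $Y(r_i,\cdot)$ is a convex combination of the arrays $Y(t_i,\cdot)$ over these types. By (8), it is within $2\varepsilon$ of the same combination of the arrays $Y'((t_i,e_i),\cdot)$. Since $H$ is 1-Lipschitz, every $t_i$ that can send $r_i$ satisfies
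$$\sum_{r_{-i}}\big\|H(Y(t_i,r_{-i}))-H(Y(r_i,r_{-i}))\big\|_\infty\le4\varepsilon.$$
Equation (6) then gives $\operatorname{def}(\alpha)\le4n\varepsilon$.

Apply this construction to a $K$-self-confirming disclosure of $I^k$ of value at most $V_K(I^k)+1/k$. We obtain disclosures of $I$ with defects tending to zero and values at most $V_K(I^k)+1/k+2\varepsilon_k$. Lemma 5.4 completes the proof. □
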